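# The Cost of Forgetting in Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural controlled differential equations (Neural CDEs) are commonly viewed as continuous-time recurrent neural networks (RNNs). However, a CDE can be solved backwards, whilst an RNN may forget. Here we measure what this difference costs, for bounded, regularly sampled data and a model that reports the RNN's state at every observation. Consider a smooth RNN with bounded state, whose cell has surjective derivative jointly in state and input. We prove that the least hidden size for exact simulation is, up to constants depending on the state and input dimensions, the number of times one trajectory can meet a singular state Jacobian. A GRU with one unit can require $n-1$ hidden channels for $n$ steps, and $n+6$ suffice. In contrast, some non-injective RNNs can be simulated at a fixed size for every length. Finally, for independent inputs with a common bounded density and RNNs that forget their initial state, we find the exact rate of storage needed to recover the states in a single backward sweep, as the adjoint method attempts to do.

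## 1 Introduction

An RNN may overwrite its hidden state whenever an observation arrives. A differential equation with a Lipschitz vector field cannot: for a fixed input, its flow is invertible.

Invertibility is useful, because it allows the hidden trajectory to be recomputed backwards during training. It also means that whatever the model ought to forget must be kept somewhere.

### 1.1 Neural controlled differential equations

Kidger, Morrill, Foster and Lyons [1] interpolate a time series with $v$ channels by a natural cubic spline $\widehat X$, set $X_t=(\widehat X_t,t)$, and solve

$$z_t=z_0+\int_0^t f(z_s)\,\mathrm dX_s,\qquad z_0=\zeta(X_0)\in\mathbb R^w. \tag{1}$$

The output is a linear function $\ell(z_t)$.

Their Theorem C.1 shows that (1) exactly represents every model of the form $\mathrm dy=g(y,X_t)\,\mathrm dt$, using $v+1$ extra hidden channels whatever the length of the series. Their Section 3.4 observes that (1) may be trained by solving it backwards, so that only the data takes memory growing with the length. They caution that this solve can be unstable.

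We ask how far these two properties extend to the RNNs that motivated the model.

### 1.2 Contributions

Our main result extends the representation theorem of [1] to RNNs and identifies where the extension stops. In the setting of Section 2, a nondegenerate RNN can be simulated exactly at bounded hidden size if and only if its trajectories meet a singular state Jacobian a bounded number of times. We give lower and upper bounds at every length, and show that each is attained up to an additive constant.

The lower bound also applies to approximate simulation, given bounds on the vector field and readout.

For forgetful RNNs with independent inputs of a common bounded density, we then determine the storage rate of a single backward sweep. Whenever this rate is positive, every sufficiently accurate Neural CDE with bounded vector field is exponentially unstable backwards.

## 2 Background

Let $U=[-1,1]^v$. A series $x=(x_0,\ldots,x_n)\in U^{n+1}$ is observed at times $0,\ldots,n$. A Neural CDE of *width* $w$ is equation (1) with $f$ Lipschitz, $\zeta$ continuous and $\ell$ linear. This includes ReLU and tanh networks of every size.

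An *RNN* is a recursion

$$h_{k+1}=F(h_k,x_k),$$

where $F\colon\mathbb R^m\times\mathbb R^v\to\mathbb R^m$ is smooth and $h_0$ is fixed. We assume there is a compact convex set $\Omega\ni h_0$ with $F(\Omega\times U)\subseteq\Omega$. The RNN is *nondegenerate* if $[\partial_hF,\ \partial_xF]$ has rank $m$ on $\Omega\times U$.

Let $W(n)$ be the least width of a Neural CDE with $\ell(z_k)=h_k$ for all $k\le n$ and all $x\in U^{n+1}$.

Let $\nu(h,x)=\dim\ker\partial_hF(h,x)$, and call $(h,x)\in\Omega\times U$ *critical* if $\nu(h,x)>0$. Define

$$K(n)=\max_x\#\{0\le k<n:(h_k,x_k)\text{ is critical}\},\qquad \kappa(n)=\max_x\sum_{k=0}^{n-1}\nu(h_k,x_k).$$

Thus $K(n)\le\kappa(n)\le mK(n)$.

## 3 Results

### 3.1 Exact simulation

**Theorem (Informal).** *For every nondegenerate RNN,*

$$\kappa(n)-v\ \le\ W(n)\ \le\ m\big(K(n)+3\big)+v+2.$$

*If there are no critical points, then one Neural CDE of width $3m+v+1$ works for all lengths.*

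Theorems B.2 and C.3 give the formal statements.

For the lower bound, note that at a critical step some components of the new state depend, to first order, on the input alone. These components of the input can therefore be read from the model's output. Knowing them, we may solve backwards by one step and repeat. The terminal state must therefore contain all of them.

For the upper bound, away from critical points a rough copy of the old state selects the correct local inverse of $F$. The old state can then be erased exactly and reversibly. Fresh channels are used up only near critical points.

Neither bound can be improved by more than an additive constant as a function of $K$, $\kappa$ and $m$ when $\kappa(n)=K(n)=n$. Among such RNNs, linear ones have $W(n)=n+\mathcal O(1)$ (Proposition C.4), whilst others have $W(n)=mn+\mathcal O(1)$ (Proposition B.3).

### 3.2 Approximate simulation

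Let $\Lambda\ge1$ bound the norm of $\ell$, the Lipschitz constant of $f$, and the norm of $f$ along all trajectories.

**Theorem (Informal).** *For a nondegenerate RNN, if $N\le n$ and $w<\kappa(N)-v$, then the worst-case error is at least $e^{-C\Lambda N}$, where $C$ depends only on the RNN.*

This is also part of Theorem B.2. If $\kappa$ grows linearly, then a small error $\varepsilon$ on long series requires $w\Lambda\gtrsim\log(1/\varepsilon)$. The exponential dependence on $\Lambda$ is necessary; see Remark C.5.

### 3.3 Memory for the backward pass

Call the RNN *forgetful* if any two trajectories in $\Omega$ driven by the same inputs approach each other, uniformly over inputs and initial states. This holds if $\|\partial_hF\|<1$ on $\Omega\times U$.

Let $(x_k)_{k\in\mathbb Z}$ be independent, with a common bounded density on $U$. A forgetful RNN has a stationary trajectory $\bar h_k$, which is a function of the inputs before time $k$. Define

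$$\rho=2-\sqrt3,\qquad \bar p_k=\sum_{j\ge0}(-\rho)^jx_{k-j},\qquad J=I(x_0;\bar h_1\mid\bar p_0)\in[0,\infty],$$

where $I$ is mutual information in nats. The variable $\bar p$ describes what the spline to the right of a knot reveals about the data to its left.

A *backward pass* consists of a discrete record $M$, computed from the whole series, and estimates $\tilde h_k$ that are measurable functions of $M$ and $X|_{[k,n]}$. An example is to round the terminal state of any Neural CDE and solve backwards.

**Theorem (Informal).** *For a forgetful RNN with these inputs, the least rate at which backward passes recover the states to arbitrary accuracy is $J$ nats per observation. This rate is positive unless $\bar h_1$ is a function of $\bar p_0$.*

See Theorem D.1 and Proposition D.2. The latter also shows that

$$J=-\mathbb E\log|\det\partial_hF(\bar h_0,x_0)|$$

for injective cells without critical points, provided $(\bar h_1,\bar p_0)$ has a bounded density.

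Corollary D.3 applies this to the adjoint method. If $0<R<J$, then every sufficiently accurate Neural CDE with bounded vector field turns terminal rounding errors of size $e^{-Rn/w}$ into output errors of fixed size.

## 4 Examples

### 4.1 A GRU with one unit

Take $m=v=1$, $\Omega=[-1,1]$, $h_0=0$ and

$$F(h,x)=\tfrac12h+\tfrac12\tanh(x-ah),\qquad 0\le a\le2.$$

This is a GRU with constant gates. It is nondegenerate and forgetful, because $\partial_xF>0$ and

$$\partial_hF=\tfrac12\big(1-a\operatorname{sech}^2(x-ah)\big)\in[-\tfrac12,\tfrac12].$$

| Recurrent weight | Critical steps $K(n)$ | Least width $W(n)$ |
|---|---|---|
| $0\le a<1$ | $0$ | at most $4$ |
| $1\le a\le2$ | $n$ | between $n-1$ and $n+6$ |

The first row is the injective case of Theorem C.3.

For the second row, let $\theta=\operatorname{arccosh}\sqrt a<1$ and choose $x_k=ah_k-\theta\operatorname{sign}(h_k)$, with $\operatorname{sign}(0)=1$. By induction $|h_k|\le\frac12$ and $|x_k|\le1$, and every step is critical.

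The first row still has a memory cost. Condition on the inputs before time $-1$, and vary $(x_{-1},x_0)$ along a line on which $\bar p_0$ is constant. The derivative of $\bar h_1$ with respect to $x_{-1}$ is then at least $\rho\min\partial_xF>0$. Hence $(\bar h_1,\bar p_0)$ has a bounded density, and $J\ge\log2$. An arbitrarily accurate backward pass needs at least one bit per observation.

### 4.2 A non-injective RNN of bounded width

Identify $\mathbb R^2$ with $\mathbb C$. Take $F(h,x)=e^{h-7}+4x$, with $h_0=0$ and $\Omega$ the closed disc of radius $7$. Reachable states differing by $2\pi i$ are merged, so the RNN is irreversible. Nonetheless it has no critical points, and a Neural CDE of width $9$ simulates it exactly at every length.

### 4.3 Leaky integrators

Take $F(h,x)=ah+x$ with $m=v=1$ and $0<|a|<1$. Given the earlier inputs, the affine map $(x_{-1},x_0)\mapsto(\bar h_1,\bar p_0)$ has determinant $a+\rho$. Thus $J=\log(1/|a|)$ whenever $a\ne\sqrt3-2$. At $a=\sqrt3-2$ the spline already encodes the state, and $J=0$.

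## 5 Related work

The closest work is that of MacKay et al. [2]. They show that a reversible RNN which repeats discrete tokens must hold the entire sequence in its final state. Our lower bounds build on their idea of unrolling the reverse computation.

Their argument counts bits, and does not bound the dimension of a real-valued state. Indeed Section 4.2 shows that merging states need not force the width to grow. To our knowledge, the characterisation by critical points is new.

For injective cells, [2, 3] store discarded bits in a buffer. The ideal cost in [2] is the logarithm of the reciprocal Jacobian determinant. Under its hypotheses, Proposition D.2 shows that no other architecture or single-sweep scheme has a lower rate.

Backward instability of particular Neural ODEs is demonstrated in [4]. The use of extra channels to represent a single map by a flow is studied in [5, 6]. Our difficulty is that those channels must be cleared before they can be used again.

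Morrill et al. [7] describe ODE-RNNs as a special case of Neural CDEs with rectilinear controls. Remark B.4 shows that in general this cannot be an exact inclusion at a width independent of length. The limitations studied in [8, 9] arise from sampling an underlying path, whereas our targets depend only on the observed data.

Our constructions combine Bennett's uncomputation [10] with the contracting extra coordinate of Smale's solenoid [11]. The use of the Borsuk–Ulam theorem against continuous encodings follows [12].

With time reversed, a backward pass is a source code with feed-forward [13, 14]. Appendix D uses standard arguments from that subject and from coding with causal side information [15]. Its contribution is the reduction, and the evaluation of the rate in the presence of the spline. The unconditioned quantity $I(x_0;\bar h_1)$ appears as a measure of dissipation in [16].

## 6 Discussion

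### 6.1 Considerations

**Irregular sampling.** A model for irregular series must also handle regular ones, so the width lower bounds apply to it. Our constructions use the regular grid.

**Vector fields.** Our upper bounds use smooth vector fields, which need not be finite neural networks. Theorem C.1 of [1] similarly allows general vector fields.

### 6.2 Limitations

**Outputs.** With natural cubic splines we require an output at every observation. We do not treat tasks with a single terminal label for this control.

**A single sweep.** The memory bound does not cover methods that read the control to the left of $k$ before reconstructing time $k$, such as checkpointing with forward recomputation. It concerns states, and does not itself bound gradient error. The matching upper bound is a code, and is not a numerical solver.

### 6.3 Future work

**The growth constant.** For an individual RNN, our width bounds may differ by a factor of $m$. Proposition B.3 suggests that the exact constant depends on how the cokernel of $\partial_hF$ twists over the critical set.

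## 7 Conclusion

For nondegenerate RNNs on bounded, regularly sampled data, the width needed for exact simulation by a Neural CDE is governed by the number of critical steps. For forgetful RNNs with the random inputs of Section 3.3, recovering the states in one backward sweep costs exactly $J$ nats per observation.

## Broader Impact

This work is theoretical. It may help practitioners recognise when reconstruction by a backward solve is unreliable.

# Supplementary material

Appendix A describes the information carried by the spline. Appendices B and C prove the lower and upper bounds on width. Appendix D treats memory.

## A Natural cubic splines

Let $\rho_1=1/6$, $\rho_2=1/4$, and $\rho_{k+1}=1/(4-\rho_k)$ for $k\ge2$. These numbers increase to $\rho<1/3$. Given data $x_0,\ldots,x_n\in\mathbb R^v$, define

$$p_0=x_0,\qquad p_k=x_k-\rho_kp_{k-1}. \tag{2}$$

This is forward elimination in the tridiagonal system for the spline.

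**Lemma A.1.** *Let $1\le k\le n$.*

1. *The vector $(p_{k-1},x_k,\ldots,x_n)$ determines $X|_{[k,n]}$. If $k<n$ then the converse also holds.*
2. *On $[k,n]$ we have $|\widehat X'|\le C\max(|p_{k-1}|,\ldots,|p_{n-1}|,|x_n|)$, with $C$ an absolute constant.*
3. *For data in $U$, $|X'|$ is bounded on $[0,n]$ by a constant depending only on $v$.*

*Proof.* Expand $\widehat X$ in centred cubic B-splines, with coefficients $c_{-1},\ldots,c_{n+1}$. The piece on $[j,j+1]$ and the coefficients $c_{j-1},\ldots,c_{j+2}$ determine each other by a fixed linear isomorphism. Moreover

$$6x_j=c_{j-1}+4c_j+c_{j+1},\qquad \widehat X''_j=c_{j-1}-2c_j+c_{j+1}.$$

The natural boundary conditions give $c_0=x_0$, $c_n=x_n$, $c_{-1}=2c_0-c_1$ and $c_{n+1}=2c_n-c_{n-1}$. Induction using (2) then gives

$$p_0=c_0,\qquad 6p_j=\rho_{j+1}^{-1}c_j+c_{j+1}\quad(1\le j<n).$$

Hence the three vectors

$$(p_{k-1},x_k,\ldots,x_n),\qquad(p_{k-1},\ldots,p_{n-1},x_n),\qquad(c_{k-1},\ldots,c_n)$$

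determine one another. This proves 1.

Since $|c_j|\le\frac13(6|p_j|+|c_{j+1}|)$ for $1\le j<n$, each of $|c_{k-1}|,\ldots,|c_n|$ is at most three times the maximum in 2. This proves 2. For data in $U$ we have $|p_j|\le\frac32\sqrt v$, so all coefficients are bounded, which proves 3. ∎

## B Lower bounds on width

Let $\Lambda$ be as in Section 3.2. For a given model and length, a finite $\Lambda$ exists by compactness of $U^{n+1}$. When comparing two series, we write $\Delta$ for the difference between corresponding quantities.

We use the Borsuk–Ulam theorem in the following form. A continuous map into $\mathbb R^w$, from the unit sphere of a normed space of finite dimension greater than $w$, takes equal values at some pair $\pm\xi$.

**Lemma B.1.** *Let $1\le N\le n$, $\alpha\ge1$ and $\eta\ge0$. Suppose two series in $U^{n+1}$ satisfy $\Delta z_N=0$, $\Delta p_{N-1}=0$, and $\Delta x_k=0$ for $k\ge N$. Suppose also that*

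$$|\Delta x_k|\le\alpha|\Delta z_{k+1}|+\eta\qquad(0\le k<N).$$

*Then $\max_k|\Delta x_k|\le(\alpha e^{C\Lambda})^N\eta$, where $C$ depends only on $v$.*

*Proof.* For $1\le k\le N$ let

$$d_k=|\Delta z_k|+\max_{j\ge k-1}|\Delta p_j|.$$

By (2), $d_N=0$. For $1\le k<N$, equation (2) gives $|\Delta p_{k-1}|\le6(|\Delta x_k|+|\Delta p_k|)$. Therefore

$$\max_{j\ge k-1}|\Delta p_j|\le12\alpha(d_{k+1}+\eta).$$

By Lemma A.1, a constant multiple of this bounds $|\Delta X'|$ on $[k,k+1]$. On that interval

$$|(\Delta z)'|\le C\Lambda|\Delta z|+\Lambda|\Delta X'|.$$

Apply Grönwall's inequality backwards from $k+1$. After enlarging $C$, we obtain

$$d_k+\eta\le\alpha e^{C\Lambda}(d_{k+1}+\eta).$$

Iterate this, and use $|\Delta x_k|\le\alpha(d_{k+1}+\eta)$. ∎

**Theorem B.2.** *For every nondegenerate RNN there is a constant $C$ with the following property. If $1\le N\le n$, then every Neural CDE of width $w<\kappa(N)-v$ satisfies*

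$$\varepsilon:=\max_{x\in U^{n+1}}\max_{k\le N}|\ell(z_k)-h_k|\ \ge\ e^{-C\Lambda N}.$$

*In particular $W(n)\ge\kappa(n)-v$.*

*Proof.* Choose $x^*\in U^{n+1}$ attaining $\kappa(N)$, with states $h_k^*$. Let $A_k$ and $B_k$ be $\partial_hF$ and $\partial_xF$ at $(h^*_k,x^*_k)$. Let $P_k$ be the orthogonal projection onto $(\operatorname{im}A_k)^\perp$.

By nondegeneracy and compactness there is $\mu\in(0,1]$ such that $|(DF)^\top y|\ge\mu|y|$ throughout $\Omega\times U$. If $y\in\operatorname{im}P_k$ then $A_k^\top y=0$, so $|B_k^\top y|\ge\mu|y|$. Thus $V_k=(\ker P_kB_k)^\perp$ has dimension $\nu(h_k^*,x_k^*)$, and

$$|P_kB_k\xi|\ge\mu|\xi|\qquad(\xi\in V_k). \tag{3}$$

Let $V$ be the space of sequences $\xi=(\xi_0,\ldots,\xi_n)$ with $\xi_k\in V_k$ for $k<N$, with $\xi_k=0$ for $k\ge N$, and with $p_{N-1}(\xi)=0$. Give it the norm $\max_k|\xi_k|$. Then $\dim V\ge\kappa(N)-v>w$.

Fix $r\in(0,1]$. For each unit vector $\xi\in V$, the series

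$$x^\pm=(1-r)x^*\pm r\xi$$

lie in $U^{n+1}$. The state $z_N$ depends continuously on the series. By Borsuk–Ulam we may therefore choose $\xi$ so that $\Delta z_N=0$.

Up to time $N$, both RNN trajectories and their inputs are within $C_1^Nr$ of the reference ones. Here and below, the constants $C_i$ depend only on the RNN. Taylor's theorem gives

$$|\Delta h_{k+1}-A_k\Delta h_k-B_k\Delta x_k|\le C_2^Nr^2\qquad(k<N).$$

Apply $P_k$, which annihilates $A_k$. As $\Delta x_k=2r\xi_k\in V_k$, inequality (3) yields

$$\mu|\Delta x_k|\le|\Delta h_{k+1}|+C_2^Nr^2\le\Lambda|\Delta z_{k+1}|+2\varepsilon+C_2^Nr^2.$$

Lemma B.1 now gives

$$2r=\max_k|\Delta x_k|\le e^{C_3\Lambda N}(\varepsilon+r^2).$$

Taking $r=e^{-C_3\Lambda N}$ gives $\varepsilon\ge r^2$. ∎

The next example loses only one direction at each step, but the input chooses which.

**Proposition B.3.** *For every $m$ there is a nondegenerate RNN with $v=m^2+m$ and $\kappa(n)=K(n)=n$, for which $W(n)\ge m(n-1)$.*

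*Proof.* The rank-one orthogonal projections form a compact submanifold of $\mathbb R^{m\times m}$. Take a smooth retraction onto it from a tubular neighbourhood. Multiply by a cutoff with values in $[0,1]$, supported in that neighbourhood and equal to one on the submanifold. Call the resulting smooth map $G$.

Write inputs as $x=(Q,b)\in\mathbb R^{m\times m}\times\mathbb R^m$, and let

$$F(h,x)=\tfrac12\big(I-G(Q)\big)h+b.$$

Take $h_0=0$ and let $\Omega$ be the closed ball of radius $2\sqrt m$. This RNN is nondegenerate. It has $\nu\le1$, with equality whenever $Q$ is a rank-one orthogonal projection. Hence $\kappa(n)=K(n)=n$.

Suppose it is simulated exactly with $w<m(n-1)$. Fix $\theta>0$. For $\xi$ in the unit sphere of $\{\xi\in(\mathbb R^m)^n:p_{n-1}(\xi)=0\}$, normed as above, define

$$x_k(\xi)=\left(\frac{\xi_k\xi_k^\top}{\max(|\xi_k|^2,\theta^2)},\ \xi_k\right)\quad(k<n),\qquad x_n(\xi)=0.$$

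By Borsuk–Ulam, some pair $x(\pm\xi)$ has $\Delta z_n=0$. The two series have the same matrix inputs $Q_k$. Thus $\Delta x_k=(0,2\xi_k)$, $\Delta p_{n-1}=0$, and

$$\Delta h_{k+1}=\tfrac12\big(I-G(Q_k)\big)\Delta h_k+2\xi_k.$$

If $|\xi_k|\ge\theta$ then the two terms on the right are orthogonal. So in every case

$$|\Delta x_k|\le\Lambda|\Delta z_{k+1}|+2\theta.$$

Lemma B.1 gives $1\le(\Lambda e^{C\Lambda})^n\theta$, which is false for small $\theta$. ∎

**Remark B.4 (Other conventions).** For linear or rectilinear controls [7], the piece between observations $k$ and $k+1$ is an affine function of $(x_k,x_{k+1})$. Lemma B.1 then holds with $\max_{j\ge k}|\Delta x_j|$ replacing the second term of $d_k$, and Theorem B.2 follows as before. These controls are causal at the observation times, so the bound also applies to a single model with correct terminal output at every length up to $n$.

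One may also ask for $\ell(z_k)=h_{k+1}$, so that the output already incorporates $x_k$. In the proof of Theorem B.2, take any reference series and set $V_k=0$ unless step $k$ is critical and step $k+1<n$ is not. For each remaining $k$ we have $\Delta x_{k+1}=0$, and so

$$\Delta h_{k+1}=A_{k+1}^{-1}\ell(\Delta z_{k+1})+\mathcal O(r^2).$$

The same argument shows that exact simulation needs $w\ge\sum_k\dim V_k-v$. In Section 4.1, replacing $\theta$ by $1$ at odd steps gives $w\ge\lfloor n/2\rfloor-1$ for $1\le a\le2$.

## C Upper bounds on width

An *instruction* is the time-one flow of a complete smooth vector field $g(\cdot,x)$ on $\mathbb R^d$, depending smoothly on $x\in\mathbb R^v$. Examples are multiplying a block of coordinates by a positive constant, and adding to one block a smooth function of $x$ and the other blocks. A *program* $\Psi_x$ is a finite composition of instructions.

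**Lemma C.1.** *Given a program, an initial value $y_0\in\mathbb R^d$ and a length $n$, there is a Neural CDE of width $d+v+1$, with smooth bounded vector field, such that*

$$z_k=(y_k,x_k,k),\qquad y_{k+1}=\Psi_{x_k}(y_k).$$

*If the $y_k$ are bounded uniformly over all times and series, then one such model works for every $n$.*

*Proof.* Let $g_1,\ldots,g_S$ generate the instructions. Choose smooth nonnegative functions $\phi_1,\ldots,\phi_{S+1}$ of integral one, with successive disjoint supports in $(0,1)$.

The form $\int\phi_{S+1}q_1q_2$ is an inner product on polynomials of degree at most two. So there is such a polynomial $q_*$ for which $\psi=\phi_{S+1}q_*$ satisfies $\int_0^1\psi q=\int_0^1q$ for every such $q$. Extend $\phi_i$ and $\psi$ with period one. Consider the CDE

$$\mathrm dy=\sum_{i=1}^S\phi_i(\tau)g_i(y,u)\,\mathrm dt,\qquad \mathrm du=\psi(\tau)\,\mathrm d\widehat X,\qquad \mathrm d\tau=\mathrm dt,$$

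started at $(y_0,x_0,0)$.

On $[k,k+1]$ the instructions run in order whilst $u=x_k$. Afterwards $u$ changes by $\int\psi\widehat X'=x_{k+1}-x_k$, because $\widehat X'$ is quadratic on this interval.

By Lemma A.1, $(y,u)$ remains in a compact set, which under the final hypothesis is independent of $n$. Multiplying the vector field by a smooth cutoff in $(y,u)$, equal to one on this set, makes it bounded and Lipschitz. ∎

**Lemma C.2.** *Let $D\subseteq\Omega\times U$ be compact and contain no critical point. Then there exist $\delta>0$ and a smooth map $\Gamma\colon\mathbb R^m\times\mathbb R^m\times\mathbb R^v\to\mathbb R^m$ such that*

$$\Gamma(F(h,x),\sigma,x)=h\qquad\text{whenever }(h,x)\in D\text{ and }|\sigma-h|\le\delta.$$

*If each $F(\cdot,x)$, $x\in U$, is injective on $\Omega$, then $\Gamma$ may be chosen independent of $\sigma$.*

*Proof.* Consider the map $(h,\sigma,x)\mapsto(F(h,x),\sigma,x)$. It is injective on the compact set $\{(h,h,x):(h,x)\in D\}$, and is a local diffeomorphism at each point of this set.

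It is therefore a diffeomorphism on some neighbourhood of the set. Otherwise a sequence of distinct pairs with equal images would converge to two points of the set. These points would coincide by injectivity, contradicting local invertibility.

Take $\Gamma$ to be the first component of the inverse, multiplied by a cutoff equal to one near the image of the compact set. For the final claim, apply the same argument to $(h,x)\mapsto(F(h,x),x)$ on $D$. ∎

**Theorem C.3.** *Every RNN satisfies $W(n)\le m(K(n)+3)+v+2$.*

*If it has no critical points, then one Neural CDE of width $3m+v+1$ simulates it at all lengths. If in addition each $F(\cdot,x)$, $x\in U$, is injective on $\Omega$, then width $2m+v+1$ suffices, with $z_k=(h_k,0,x_k,k)$.*

*Proof.* Write $K=K(n)$, and let $Z$ be the compact set of critical points.

**Nearly critical steps.** There is $\theta>0$ such that, on every series, at most $K$ of the points $(h_k,x_k)$ with $k<n$ lie within $4\theta$ of $Z$. If not, let $\theta\to0$ and pass to a convergent subsequence of series having the same $K+1$ offending indices. The limit has $K+1$ critical steps, a contradiction.

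Apply Lemma C.2 to the set $D$ of points of $\Omega\times U$ at distance at least $\theta$ from $Z$. We may assume $\delta\le\theta$. Choose a smooth $\chi\colon\mathbb R^{m+v}\to[0,1]$ equal to one within $2\theta$ of $Z$, and to zero beyond $3\theta$. Choose $\lambda\in(0,1)$ with

$$\frac{\lambda}{1-\lambda}\max_{h\in\Omega}|h|\le\delta.$$

**A continuous pointer.** Cover $[0,K]$ by $K+1$ open intervals of length one. Normalising a subordinate partition of unity gives a smooth curve $e(s)\in\mathbb R^{K+1}$ such that, for $s,s'\in[0,K]$,

$$|e(s)|=1,\qquad e(s)\cdot e(s')=0\quad\text{if }|s-s'|\ge1.$$

Extend it smoothly to $\mathbb R$.

**The program.** The registers are $h,\sigma\in\mathbb R^m$, a matrix $Y\in\mathbb R^{m\times(K+1)}$, and $s\in\mathbb R$. Initially $h=h_0$ and the others vanish. On input $x$, perform the following steps.

1. $\sigma\leftarrow\lambda\sigma$, then $\sigma\leftarrow\sigma+h$.
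2. $Y\leftarrow Y+F(h,x)e(s)^\top$.
3. $h\leftarrow h-\Gamma(Ye(s),\sigma,x)$.
4. $(h,Ye(s))\leftarrow(Ye(s),-h)$, leaving $Y$ unchanged on $e(s)^\perp$.
5. $s\leftarrow s+\chi(\sigma,x)$.

Step 4 is the time-one flow of $\dot h=\frac\pi2Ye(s)$, $\dot Y=-\frac\pi2he(s)^\top$. The other steps are instructions of the kinds already described.

**Correctness.** We claim that after $k\le n$ rounds,

$$h=h_k,\qquad s\in[0,K],\qquad Ye(s')=0\quad\text{for all }s'\in[s,K].$$

Assume this holds up to some $k<n$. After step 1 we have $\sigma=\sum_{j\le k}\lambda^{k-j}h_j$, so $|\sigma-h_k|\le\delta$. After step 2 we have $Ye(s)=h_{k+1}$. The combined effect of steps 2–4 is therefore

$$h\leftarrow h_{k+1},\qquad Y\leftarrow Y-r\,e(s)^\top,\qquad\text{where }r=h_k-\Gamma(h_{k+1},\sigma,x_k).$$

Step 5 increases $s$ by at most one, and does so only when $(h_k,x_k)$ is within $4\theta$ of $Z$. Hence $s$ remains in $[0,K]$.

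If $r=0$, the condition on $Y$ is preserved. If $r\ne0$, then $(h_k,x_k)\notin D$, so $(\sigma,x_k)$ is within $2\theta$ of $Z$. Then $s$ increases by exactly one, and the condition follows from the orthogonality of $e$. This proves the claim.

The registers have $m(K+3)+1$ coordinates, so Lemma C.1 gives the first assertion.

If $Z$ is empty, take $D=\Omega\times U$ and $e=1$, and omit $s$. The program is then independent of $n$ and its registers stay bounded. In the injective case we may also omit $\sigma$. ∎

**Proposition C.4.** *If $F(h,x)=Ah+Bx$ and $\nu=\dim\ker A\ge1$, then $W(n)\le\nu n+m+v+1$.*

*Proof.* Choose an isomorphism $\iota\colon\mathbb R^\nu\to(\operatorname{im}A)^\perp$, and a linear map $\Pi\colon\mathbb R^m\to\mathbb R^\nu$ that is injective on $\ker A$. The map

$$(h,y_1,\ldots,y_n)\mapsto(Ah+\iota y_n,\ \Pi h,\ y_1,\ldots,y_{n-1})$$

has trivial kernel. Changing the sign of one column of $\iota$ if necessary makes its determinant positive. By polar decomposition it is then a product of two real matrix exponentials, and so is a program.

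Follow it by $h\leftarrow h+Bx$, and start with every $y_j=0$. Then $y_n$ vanishes at the start of each of the first $n$ rounds. Apply Lemma C.1. ∎

**Remark C.5.** For any RNN, consider the program

$$Y\leftarrow\lambda Y,\qquad Y\leftarrow Y+F(h,x),\qquad(h,Y)\leftarrow(Y,-h),$$

with $Y\in\mathbb R^m$. It updates $h$ to $F(h,x)+\lambda Y$. For fixed $n$ and $\lambda\to0$, Lemma C.1 gives a model of width $2m+v+1$ with error $\mathcal O(\lambda)$ and $\Lambda=\mathcal O(\log(1/\lambda))$.

## D Memory for the backward pass

Throughout this appendix the RNN is forgetful and the inputs are as in Section 3.3. Forgetfulness gives $|h_k-\bar h_k|\to0$ uniformly. Equation (2) and $\rho_k\to\rho$ give $|p_k-\bar p_k|\to0$ uniformly.

We write $H$ for discrete entropy, $\operatorname{Ent}$ for differential entropy, and $x_{i:j}=(x_i,\ldots,x_j)$. We use the chain rule and the data processing inequality. We also use lower semicontinuity [17]: if pairs of Euclidean random vectors $(A_j,B_j)$ converge in distribution to $(A,B)$, then $\liminf I(A_j;B_j)\ge I(A;B)$.

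The variables $p_k$ and $\bar p_k$ have uniformly bounded supports and densities, so their differential entropies are uniformly bounded. By independence and stationarity, for $k\ge1$,

$$I(x_k;p_k)=\operatorname{Ent}(p_k)-\operatorname{Ent}(p_{k-1})+v\log\frac1{\rho_k},\qquad I(x_0;\bar p_0)=v\log\frac1\rho. \tag{4}$$

The states $\bar h_{1:L}$ are functions of $\bar h_1$ and $x_{1:L-1}$, and these inputs are independent of $(x_0,\bar h_1,\bar p_0)$. Hence

$$I(x_0;\bar h_{1:L}\mid\bar p_0,x_{1:L-1})=J\qquad(L\ge1). \tag{5}$$

**Theorem D.1.**

1. *If $R<J$, then there is $\varepsilon>0$ such that, for all large $n$, every backward pass with $H(M)\le Rn$ satisfies*
$$\frac1n\sum_{k=1}^n\mathbb P\big(|\tilde h_k-h_k|>\varepsilon\big)>\varepsilon.$$
2. *If $R>J$ and $\varepsilon>0$, then for all large $n$ there is a backward pass with $H(M)\le Rn$ and $|\tilde h_k-h_k|\le\varepsilon$ for every series and every $1\le k\le n$.*

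*Proof.*

**The lower bound.** By (2), the vectors $(p_{n-1},x_{k+1:n})$ and $(p_k,x_{k+1:n})$ determine each other. By Lemma A.1, $\tilde h_{k+1}$ is a function of the latter and $M$. Also $x_{k+1:n}$ is independent of $(x_k,p_k)$. Therefore

$$\begin{aligned}
H(M)&\ge I(M;x_{1:n-1}\mid p_{n-1},x_n)\\
&=\sum_{k=1}^{n-1}I(M;x_k\mid p_k,x_{k+1:n})\\
&\ge\sum_{k=1}^{n-1}\Big[I(x_k;\tilde h_{k+1},p_k)-I(x_k;p_k)\Big].
\end{aligned}$$

Let $T$ be uniform on $\{1,\ldots,n-1\}$ and independent of the data. Since $x_T$ is independent of $T$, the average of the first terms is at least $I(x_T;\tilde h_{T+1},p_T)$. The second terms telescope by (4). Thus

$$\frac{H(M)}{n-1}\ge I(x_T;\tilde h_{T+1},p_T)-I(x_0;\bar p_0)-o(1).$$

If assertion 1 failed, there would be backward passes with $n\to\infty$, $H(M)\le Rn$, and $\tilde h_{T+1}-h_{T+1}\to0$ in probability. Then $(x_T,\tilde h_{T+1},p_T)$ would converge in distribution to $(x_0,\bar h_1,\bar p_0)$. Lower semicontinuity would give $R\ge J$, a contradiction.

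**The upper bound.** Partition $\Omega$ by a grid whose cells have diameter at most $\varepsilon$. Translate the grid so that $\bar h_0$ lies on a grid boundary with probability zero. Let $S_k$ and $\bar S_k$ be the cells containing $h_k$ and $\bar h_k$. Define

$$a_L=H(\bar S_0\mid\bar S_{1:L},\bar p_{-1},x_{0:L-1}),\qquad b_L=H(\bar S_{0:L}\mid\bar p_{-1},x_{0:L-1}).$$

Given $x_0$, the variables $\bar p_{-1}$ and $\bar p_0$ determine each other. Stationarity and (5) give

$$b_L-a_L=H(\bar S_{1:L}\mid\bar p_0,x_{0:L-1})\ge b_{L-1}-J.$$

The finite-valued variable $\bar S_0$ is a function of the past inputs. Martingale convergence and stationarity therefore give $H(\bar S_k\mid x_{0:k-1})\to0$, so $b_L=o(L)$. Hence $\liminf(b_L-b_{L-1})\le0$, and we may fix $L\ge1$ with $a_L<R$.

Take the conditional probability mass function appearing in $a_L$. Mix it slightly with the uniform distribution, and approximate the result in $L^1$. This gives a conditional mass function $\pi$ that is continuous in its real arguments, bounded away from zero, and satisfies

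$$R':=-\mathbb E\log\pi(\bar S_0\mid\bar S_{1:L},\bar p_{-1},x_{0:L-1})<R.$$

For $1\le k\le n-L$ let

$$\pi_k=\pi(\,\cdot\mid S_{k+1:k+L},p_{k-1},x_{k:k+L-1}),$$

and for $k>n-L$ let $\pi_k$ be uniform. Since $\mathbb P(S_k\ne\bar S_k)\to0$ and $p_k-\bar p_k\to0$,

$$-\sum_{k=1}^n\mathbb E\log\pi_k(S_k)=R'n+o(n).$$

We now use arithmetic coding. Start from $[0,1)$. For $k=n,\ldots,1$, divide the current interval into half-open pieces in the proportions $\pi_k$, and retain the piece indexed by $S_k$. The final interval contains a dyadic rational with $\lceil-\sum_k\log_2\pi_k(S_k)\rceil$ binary digits. Let $M$ be this string of digits. Its length is $\mathcal O(n)$, so $H(M)\le R'n+o(n)$.

By Lemma A.1, $\pi_k$ is determined by $S_{k+1:n}$ and $X|_{[k,n]}$. The backward pass can therefore repeat each division and recover $S_k$ from $M$. It outputs a fixed point of that cell. ∎

For the injective model of Theorem C.3 we have $z_k=(h_k,0,x_k,k)$. In that case assertion 2 recovers the entire hidden state of the Neural CDE at each observation.

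**Proposition D.2.** *We have $J=0$ if and only if $\bar h_1$ is almost surely a function of $\bar p_0$.*

*If there are no critical points, each $F(\cdot,x)$ with $x\in U$ is injective on $\Omega$, and $(\bar h_1,\bar p_0)$ has a bounded density, then*

$$J=-\mathbb E\log|\det\partial_hF(\bar h_0,x_0)|.$$

*Proof.* By the chain rule, stationarity and (5),

$$I(x_{0:L-1};\bar h_L\mid\bar p_{L-1})=\sum_{k=0}^{L-1}I(x_k;\bar h_L\mid\bar p_k,x_{k+1:L-1})\le LJ.$$

If $J=0$, then given $\bar p_0$ the state $\bar h_1$ is independent of every finite block of past inputs, and hence of the whole past. It is also a function of that past, so it is a function of $\bar p_0$. The converse is immediate.

For the second claim, condition on $x_0$. Then $(\bar h_1,\bar p_0)$ is the image of $(\bar h_0,\bar p_{-1})$, which is independent of $x_0$, under an injective map with absolute Jacobian determinant $\rho^v|\det\partial_hF|$. The two vectors have the same finite unconditional differential entropy. Changing variables gives

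$$I(x_0;\bar h_1,\bar p_0)=v\log\frac1\rho-\mathbb E\log|\det\partial_hF(\bar h_0,x_0)|.$$

Subtract the second identity in (4). ∎

**Corollary D.3.** *Let $0<R<J$. There is $\varepsilon>0$ with the following property. Suppose a Neural CDE of width $w$, with bounded vector field, satisfies $|\ell(z_k)-h_k|\le\varepsilon$ for all lengths, series and observation times. Round $z_n$ to the grid $e^{-Rn/w}\mathbb Z^w$, and let $\tilde z$ be the exact backward solution from the rounded value. Then for all large $n$,*

$$\frac1n\sum_{k=1}^n\mathbb P\big(|\ell(\tilde z_k)-\ell(z_k)|>\varepsilon\big)>\varepsilon.$$

*Proof.* Fix $R<R'<J$, and let $2\varepsilon$ be the constant given by Theorem D.1 for $R'$.

By Lemma A.1, $|z_n|=\mathcal O(n)$ uniformly over series. The rounded state $M$ therefore satisfies $H(M)\le Rn+\mathcal O(\log n)\le R'n$ for large $n$. The estimates $\tilde h_k=\ell(\tilde z_k)$ form a backward pass. Apply Theorem D.1 and the triangle inequality. ∎
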